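# When does the censored likelihood improve the estimator of the Conditional Tail Expectation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bias-reduced estimator of the conditional tail expectation (CTE) obtained by fitting Hall's model to the $k$ largest losses by censored maximum likelihood. For losses with finite mean and infinite variance, the global maximum removes the bias only when a standardized second-order term exceeds $\sqrt{2\log\log k}$. Below this threshold it reproduces the uncorrected estimator. We find the limit law below, at and above the threshold, and we correct the published asymptotic variance. When the second-order term is small enough, the estimate is infinite with probability asymptotic to $\log\log k/\log k$. This constant factor, equal to $1$ for tail indices in $(1,2)$, drops to $1/2$ at index $2$ and to $0$ beyond.

## 1 Introduction and Motivation

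A capital requirement based on a quantile ignores the size of the losses beyond that quantile. The CTE accounts for them, and it is coherent in the sense of Artzner et al. [1]. For a loss with continuous distribution function $F$ and quantile function $Q$, it equals
$$\mathbb C(t)=\frac1{1-t}\int_t^1Q(s)\,ds,\qquad 0<t<1 .$$
Its empirical version is asymptotically normal when the variance is finite [6]. Large claims often violate that assumption.

We work in Hall's model [11], stated for the density: as $x\to\infty$,
$$F'(x)=c\alpha x^{-\alpha-1}+d\beta x^{-\beta-1}\bigl(1+O(x^{-\eta})\bigr),\qquad \beta>\alpha>1,\quad c,\eta>0. \tag{1}$$
Take an i.i.d. sample with order statistics $X_{1,n}\le\dots\le X_{n,n}$ and empirical quantile function $Q_n$. Let $k\to\infty$, $k/n\to0$ and $u=X_{n-k,n}$. A density $f$ fitted to the log-excesses $\log(X_{n-i+1,n}/u)$, $i\le k$, gives the estimator
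$$\frac1{1-t}\left[\int_t^{1-k/n}Q_n(s)\,ds+\frac kn\,u\int_0^\infty e^yf(y)\,dy\right]. \tag{2}$$
Write $e_a(y)=ae^{-ay}$. The best exponential fit is $e_a$ with $a$ equal to Hill's estimator. It gives the estimator $\widetilde{\mathbb C}_n(t)$ of Necir, Rassoul and Zitikis [19].

Peng and Qi [20] put both terms of (1) into the censored likelihood. The fitted mass above $u$ is then $k/n$, and the log-excesses are fitted by maximum likelihood among the densities
$$(1-w)e_a+we_b,\qquad a<b .$$
The weight $w$ may be negative. The density must be nonnegative, since otherwise the likelihood is unbounded. Adding the limits $a=b$ gives the family
$$\mathcal P=\{(1-q)e_b+q\,e_a*e_b:\ 0<a\le b,\ 0\le q\le1\}.$$
The maximum over $\mathcal P$ is attained, because a sequence whose rates leave every compact set has a subsequence converging pointwise to a multiple, at most one, of an exponential density. Let $(\hat\alpha,\hat\beta,\hat w)$ be any measurable global maximizer, and let $\overline{\mathbb C}_n(t)$ be the corresponding estimator (2).

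Li, Peng and Yang [17] used this fit for high quantiles, Brahimi et al. [5] for the mean, and Laidi, Rassoul and Ould Rouis [15] for the CTE. The last two papers take "the" solution of the likelihood equations, and add the proviso $\hat\beta>\hat\alpha>1$ to keep the estimate finite. We ask what the maximum of the likelihood actually does: when does it remove the bias, and how often does the proviso fail?

Other corrections [9, 21] estimate the second-order parameter separately. Zhou [22] treats it as weakly identified within a known compact range, and computes variance inflation for the tail index by Müntz products. Iterated logarithms are familiar from mixture likelihood ratio statistics [3, 13], including gamma and exponential mixtures [8, 18], and from their power [2, 12]. They also occur in adaptive estimation of the tail index [7]. We borrow from [3, 18] the reduction of the score to a stationary Gaussian process. Those papers concern the value of the maximum, whereas we need its location, also on events of vanishing probability. To our knowledge, neither theorem below has appeared before.

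Section 2 states the results, Section 3 evaluates them for two models, and Section 4 concludes. The proofs are in Section 5.

## 2 Main results and their practical implementation

Put $\lambda=\beta/\alpha$, $\varsigma=\operatorname{sgn}d$ and
$$u_n=(nc/k)^{1/\alpha},\qquad \delta_n=\frac dc\,u_n^{\alpha-\beta},\qquad \Delta_n=\frac{(\lambda-1)^2}{\lambda\sqrt{2\lambda-1}}\,\sqrt k\,|\delta_n| .$$
Condition (i) of [5, 15] is $\Delta_n\to\infty$. The counterparts in model (1) of their conditions (ii) and (iii) are
$$\sqrt k\,\delta_n^2\to0,\qquad \sqrt k\,\delta_nu_n^{-\eta}\to0. \tag{3}$$
For fixed $t$, let
$$S_n=\frac{n(1-t)}{\sqrt k\,u_n}\bigl(\overline{\mathbb C}_n(t)-\mathbb C(t)\bigr),$$
and define $\widetilde S_n$ likewise from $\widetilde{\mathbb C}_n$. For $1<\alpha<2$, set
$$\sigma_0^2=\frac{\alpha}{(2-\alpha)(\alpha-1)^4},\qquad R=\frac{\beta-\alpha+1}{\beta-1},\qquad \sigma_1=\sigma_0\sqrt{R^2-1}.$$

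**Theorem 1.** *Assume (1) and (3), with $1<\alpha<2$ and $d\neq0$. Suppose that*
$$\Delta_n-\sqrt{2\log\log k}\to z\in[-\infty,+\infty],$$
*and let $E_n=\{\hat\beta\le\log k\}$.*

*(a) $\Pr(E_n)\to\Phi(z)$, where $\Phi$ is the standard normal distribution function. On $E_n$, $\hat\beta-\beta=o_P(1)$. On $E_n^c$, $S_n-\widetilde S_n=o_P(1)$. If $z<\infty$, then given $E_n^c$, the ratio $\log\hat\beta/\log k$ is asymptotically uniform on $(0,1)$.*

*(b) Let $N_0,N_1,N_2$ be independent standard normal variables, and let $E=\{\varsigma N_1>-z\}$. Then*
$$\bigl(1_{E_n},\ S_n+\varsigma\sigma_1\Delta_n1_{E_n^c}\bigr)\to_d\bigl(1_E,\ \sigma_0N_0+\sigma_1(N_1+RN_2)1_E\bigr).$$

**Corollary.** *Assume (1) and (3), with $1<\alpha<2$ and $\Delta_n\to\infty$. Then $S_n$ is bounded in probability if and only if $\Delta_n-\sqrt{2\log\log k}\to+\infty$. In that case $S_n\to_d\mathcal N(0,\sigma^2)$, where*
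$$\sigma^2=\frac{\alpha}{(2-\alpha)(\alpha-1)^4}\left(\frac{\beta-\alpha+1}{\beta-1}\right)^4. \tag{4}$$
*If the likelihood is maximized only over $1\le a\le b\le b_0$, with $b_0>\beta$ fixed, then $\Delta_n\to\infty$ alone gives this normal limit.*

Formula (4) differs from the variance in [5, Theorem 2.4] and [15, Theorem 1]. Those proofs replace the term containing $\hat d$ by a factor $1+o_P(1)$ before multiplying by $\sqrt k$, although that term fluctuates at order $k^{-1/2}$. The discrepancy is not due to the choice of root: our derivation of (4) applies to every root with $\hat\alpha\to\alpha$, $\hat\beta\to\beta$ and $0\ne\hat w\to0$.

**Theorem 2.** *Assume (1), with any $\alpha>1$ and with $d=0$ allowed. If $k\delta_n^2\log\log k\to0$, then*
$$\frac{\log k}{\log\log k}\,\Pr\bigl(\overline{\mathbb C}_n(t)=\infty\bigr)\longrightarrow\begin{cases}1,&1<\alpha<2,\\ 1/2,&\alpha=2,\\ 0,&\alpha>2.\end{cases}$$
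*For $\alpha\le2$, conditionally on an infinite estimate, $\hat\alpha\to\alpha/2$ in probability.*

By contrast, Chernoff's bound shows that $\widetilde{\mathbb C}_n(t)$ is infinite with a probability exponentially small in $k$.

**Remark.** The papers [5, 15] invert the fitted tail approximately. With the sign of $\hat d$ as in [5], they replace the last integral in (2) by
$$(1-\hat w)^{1/\hat\alpha}\left\{\frac{\hat\alpha}{\hat\alpha-1}+\frac{\hat w(1-\hat w)^{-\hat\beta/\hat\alpha}}{\hat\beta-1}\right\}.$$
The proof of Theorem 1 shows that $\hat w\hat\beta$ and $\sqrt k\hat w^2$ tend to zero in probability. The change is therefore $O_P(\hat w^2)=o_P(k^{-1/2})$, and Theorem 1 holds for this version too. Theorem 2 gives the probability that its proviso $\hat\alpha>1$ fails.

## 3 Numerical illustration

We evaluate the formulas for the models used in [15]. No simulation is involved. The Fréchet law $F(x)=\exp(-x^{-\alpha})$ has $\beta=2\alpha$. The Burr law $F(x)=1-(1+x)^{-\alpha}$ has $\beta=\alpha+1$.

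| Model | $\alpha$ | $\sigma_0^2$ | Variance (4) | Variance in [5, 15] |
|---|---|---|---|---|
| Fréchet | 1.5 | 48.0 | 117.2 | 628.0 |
| Fréchet | 1.75 | 22.1 | 32.4 | 187.8 |
| Burr | 1.5 | 48.0 | 151.7 | 1485.3 |
| Burr | 1.75 | 22.1 | 37.7 | 608.6 |

For the Fréchet law, $\Delta_n^2=k^3/(48n^2)$, so the transition occurs at $k^3\sim96\,n^2\log\log n$.

- For $k=[n^\epsilon]$ with $2/3<\epsilon<4/5$, the estimator is asymptotically normal with variance (4).
- For $k=[n^{2/3}(\log\log n)^{1/4}]$, conditions (i)–(iii) hold, and yet $S_n\to+\infty$ in probability.
- For $k=[n^\epsilon]$ with $0<\epsilon<2/3$, Theorem 2 applies.

The ratio $\log\log k/\log k$ is $0.28$ at $k=10^3$ and $0.19$ at $k=10^6$. These values show how slowly it decays. They are not finite-sample predictions, since we do not determine the next-order terms.

## 4 Conclusion

The unrestricted censored likelihood has two kinds of spurious maximum. One uses a very large $\hat\beta$ and cancels the bias correction. The other lies near half the true tail index, and makes the estimate infinite when $\alpha<2$. By the Corollary, confining both exponents to $[1,b_0]$ restores asymptotic normality under the usual conditions. Confidence intervals should then be based on (4).

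## 5 Proofs of Theorems 1 and 2

### 5.1 Notation and reduction

Put $\gamma=1/\alpha$, $L=\log k$, $\ell=\log L$ and
$$T=L+\ell^2,\qquad \epsilon_0=\ell^2/L,\qquad \epsilon_1=\ell^{-\log\ell},\qquad \tau_0=ke^{-\ell^2}.$$
A quantity is *negligible* if it is $O(L^{-m})$ for every $m$. The abbreviation *w.h.p.* means outside an event of negligible probability. The positive constants $C,c_0$ may change from line to line. Let $P$ be the standard exponential law, $\|\cdot\|$ the norm of $L^2(P)$, and $H(f,g)^2=\int(\sqrt f-\sqrt g)^2$.

Let $Y_1,\dots,Y_k$ be $\alpha$ times the log-excesses, in random order. Given the lower $n-k$ order statistics, they are i.i.d. By (1), their density is
$$p^u(y)=p_{\delta(u)}(y)+O\bigl(|\delta(u)|u^{-\eta}\bigr)e^{-y},\qquad p_\delta=(1-\delta)e_1+\delta e_\lambda,$$
where $\delta(u)=d/(cu^{\beta-\alpha}+d)$.

*For Theorem 1*, we have $u/u_n=1+O_P(k^{-1/2}+|\delta_n|)$. Hence (3) gives, uniformly in $y$,
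$$p^u(y)=p_{\delta_n}(y)+o_P(k^{-1/2})e^{-y}. \tag{5}$$
Up to $o(1)$ in total variation, the $Y_i$ are thus i.i.d. with density $p_{\delta_n}$ and independent of the lower order statistics.

*For Theorem 2*, we have $u\in[u_n/2,2u_n]$ w.h.p., and then $p^u/e_1=1+O(\delta_n)$. Since $k\delta_n^2\ell\to0$, Hoeffding's inequality shows that the joint likelihood ratio is $1+o(1)$ w.h.p. under both laws. Probabilities under the two laws therefore agree up to a factor $1+o(1)$ and a negligible term, and we may take $\delta=0$.

From now on the $Y_i$ are i.i.d. with law $P_\delta$ of density $p_\delta$, where $\delta\to0$. Their empirical law is $P_k$. Put
$$\mathbb G=\sqrt k(P_k-P),\qquad G_1=\mathbb G(1-y),$$
$$\Lambda(f)=\sum_i\log\frac f{e_1}(Y_i),\qquad \mathcal E(f)=\Lambda(f)-\tfrac12G_1^2 .$$
The maximizer $\hat f$ of $\Lambda$ over $\mathcal P$ has rates $\hat\alpha/\alpha$ and $\hat\beta/\alpha$. W.h.p., $k^{-2}\le Y_i\le T$ for all $i$.

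### 5.2 Localization

**Lemma 1.** *W.h.p., every $f\in\mathcal P$ with $\Lambda(f)\ge\Lambda(p_\delta)$ satisfies $H(f,p_\delta)\le L^2/\sqrt k$.*

*Proof.* Let $H=H(f,p_\delta)$, which we may assume is at least $1/k$, and let $m=\log\{(f+p_\delta)/(2p_\delta)\}$. Concavity gives $P_km\ge0$. The standard Hellinger bounds give $P_\delta m\le-c_0H^2$ and $P_\delta m^2\le CH^2$. Since $yf(y)\le1$ throughout $\mathcal P$, we have $m(Y_i)\le4L$.

An exponential polynomial of order four has at most three zeros. Each level set of $m$ is therefore a union of at most four intervals. By Bernstein's inequality on a grid, w.h.p. all intervals $I$ satisfy
$$|P_kI-P_\delta I|\le C\bigl(\sqrt{LP_\delta I/k}+L/k\bigr).$$
Integrating over the levels of $m\wedge4L$, and using Chebyshev's inequality, we get
$$c_0H^2\le C\int_0^{4L}\Bigl(\sqrt{L/k}\,\min(1,H/x)+L/k\Bigr)dx\le C\Bigl(HL^{3/2}/\sqrt k+L^2/k\Bigr).$$
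Thus $kH^2\le CL^3$. ∎

Label the rates of $f$ as $r,\theta$, with $|\log r|\le|\log\theta|$. When they differ, write $f=(1-w)e_r+we_\theta$. Direct calculation gives
$$\int e^{-\rho y}(f-e_1)\,dy=\frac{\rho\,(A_f+B_f\rho)}{(1+\rho)(r+\rho)(\theta+\rho)}, \tag{6}$$
where $B_f=f(0)-1$ and $A_f=B_f+(r-1)(\theta-1)$. For $\rho>0$, the left side is at most $2H$ in modulus, where now $H=H(f,e_1)$. Taking $\rho=1,2$ gives $|A_f|+|B_f|\le CH(1+r)(1+\theta)$. Hence, for small $H$,
$$|r-1|\le C\sqrt H,\qquad\text{and}\qquad |r-1|+|w|\le CH\ \text{ if }|\theta-1|\ge1/10. \tag{7}$$

In Sections 5.3 and 5.4 we assume $\sqrt k|\delta|\le L^3$. By Lemma 1, only densities with $H\le L^4/\sqrt k$ need to be considered. Put $\epsilon=\theta-1/2$. Call such a density *heavy* if $\epsilon<\epsilon_0$, *central* if $\epsilon_0\le\epsilon\le\tau_0$, and *light* if $\epsilon>\tau_0$.

### 5.3 Central and light densities

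Let $D(y)=\sqrt k\{P_k(y,\infty)-e^{-y}\}$ and $V(y)=e^{-y}(1-e^{-y})$. Then $\mathbb G\chi=\int\chi'D$.

By [14], a uniform empirical process can be coupled with a Brownian bridge $\mathbf B$ to within $CL/\sqrt k$, with probability $1-O(1/k)$. By Lévy's modulus and Gaussian concentration, w.h.p. all increments of $\mathbf B$ over a distance $x$ are at most $C\sqrt{Lx\log(e/x)}$. Since $P_\delta(y,\infty)=e^{-y}+O(|\delta|V(y))$, w.h.p. we have, for $y\le T$,
$$\begin{aligned}D(y)&=\mathbf B(e^{-y})+\sqrt k\,\delta(e^{-\lambda y}-e^{-y})+O\bigl(k^{-1/5}\sqrt{V(y)}+Lk^{-1/2}\bigr),\\ |D(y)|&\le L^4\bigl(\sqrt{V(y)}+k^{-1/2}\bigr).\end{aligned} \tag{8}$$
For $y>T$, $D(y)=-\sqrt ke^{-y}$. We represent $\mathbf B$ by a white noise $W$, so that $\int\chi'(y)\mathbf B(e^{-y})dy=\int(\chi-P\chi)e^{-y/2}dW$.

For $r,\theta>1/2$, define
$$g_\theta=\frac{e_\theta}{e_1}-1,\qquad \phi_\theta=\frac{\sqrt{2\theta-1}}{\theta-1}g_\theta,\qquad \psi_{r,\theta}=\frac{(r+\theta-1)\phi_\theta-\sqrt{(2r-1)(2\theta-1)}\,\phi_r}{\theta-r},$$
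extended by continuity. In particular $\phi_1=1-y$. The identity $Pg_rg_\theta=(r-1)(\theta-1)/(r+\theta-1)$ shows that $\phi_r$ and $\psi_{r,\theta}$ are orthonormal. With $\psi_\theta=\psi_{1,\theta}$ and $s=s_\theta=\log(\theta-1/2)$, it also gives
$$P\psi_\theta\psi_{\theta'}=\operatorname{sech}\frac{s-s'}2,\qquad g_\lambda=\frac{\lambda-1}{\lambda}\phi_1+\frac{(\lambda-1)^2}{\lambda\sqrt{2\lambda-1}}\psi_\lambda. \tag{9}$$
Thus $Z(s)=\int\psi_\theta e^{-y/2}dW$ is a stationary Gaussian process with unit variance.

**Lemma 2.** *W.h.p., each central $f$ satisfies $f/e_1-1=k^{-1/2}(x_1\phi_r+x_2\psi_{r,\theta})$ with $|x_1|+|x_2|\le CL^4$. Moreover, with uniformly negligible errors,*
$$\mathcal E(f)=\tfrac12(\mathbb G\psi_\theta)^2-\tfrac12(x_1-G_1)^2-\tfrac12(x_2-\mathbb G\psi_\theta)^2, \tag{10}$$
$$\mathbb G\psi_\theta=Z(s)+\varsigma\Delta_n\operatorname{sech}\frac{s-s_\lambda}2. \tag{11}$$
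*For $\theta$ bounded away from $1$, the supremum of $\mathcal E$ over $(r,w)$ is, with negligible error, $\frac12(\mathbb G\psi_\theta)^2$ if $\theta>1$ and $\frac12(\mathbb G\psi_\theta)_+^2$ if $\theta<1$.*

The drift in (11) is absent when $\delta=0$.

*Proof.* For $|r-1|\le1/20$, each function $\chi$ among $\phi_r$, $\psi_{r,\theta}$ and their $r$-derivatives satisfies
$$|\chi|\le C\bigl(e^{y/4}+\sqrt\epsilon\,e^{(1/2-\epsilon)y}\bigr),\qquad |\chi'|\le C\bigl(e^{y/4}+(1+\epsilon)\sqrt\epsilon\,e^{(1/2-\epsilon)y}\bigr).$$
With the negligible quantity $\iota=CLe^{-\ell^2/2}$, it follows that
$$\int_0^\infty|\chi'|\sqrt V\le C\sqrt L,\qquad \sup_{[0,T]}|\chi|+\int_0^T|\chi'|\le\iota\sqrt k .$$
The contributions of $(T,\infty)$ to all the integrals below are negligible.

Inserting (8) into $\int\chi'D$ and using (9) gives (11). It also gives $|\mathbb G\chi|\le L^5$. By (7), replacing $r$ by $1$ in $\mathbb G\phi_r$ and $\mathbb G\psi_{r,\theta}$ thus makes a negligible change. For two such functions, $(P_k-P)(\chi\tilde\chi)=k^{-1/2}\int(\chi\tilde\chi)'D$ is negligible.

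The function $g=f/e_1-1$ lies in the span of $\phi_r$ and $\psi_{r,\theta}$. The bounds above give
$$H^2\ge c_0P\min(g^2,|g|)\ge c_0\min\bigl\{\|g\|^2,\ \|g\|/(\iota\sqrt k)\bigr\}.$$
As $kH^2\le L^8$, this forces $\|g\|\le CH$. Hence $\max_i|g(Y_i)|$ is negligible, and expanding $\sum\log(1+g(Y_i))$ proves (10).

Finally,
$$\frac{x_1}{\sqrt k}=\frac{(1-w)(r-1)}{\sqrt{2r-1}}+\frac{w(\theta-1)\sqrt{2r-1}}{r+\theta-1},\qquad \frac{x_2}{\sqrt k}=\frac{w(\theta-1)(\theta-r)}{\sqrt{2\theta-1}\,(r+\theta-1)}. \tag{12}$$
Solving the linearized equations attains any $(x_1,x_2)$ of size $O(L^3)$, up to a negligible error. The resulting $w$ has $|w|\theta\to0$. So the only constraint from $f\ge0$ is $w\ge0$ when $\theta<1$. ∎

Put $y_1=k^{-2/5}$ and
$$\Omega=\sup_{0<y\le y_1}\frac{|D(y)|}{\sqrt y\,(1+\tau_0y)}.$$

**Lemma 3.** *W.h.p., $\mathcal E(f)\le C(1+\Omega^2)$ for all light $f$. Also, $\Omega^2=O_P(\sqrt\ell)$.*

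*Proof.* Write $f=(1-w)e_r(1+ve^{-\tau y})$, where $\tau=\theta-r\ge\tau_0/2$ and $v\ge-1$. Put $m=k\min(v^2,|v|)/\tau$. On $[0,1/\tau]$ we have $|f/e_r-1|\ge|v|/4$. Therefore
$$k\int e_r\log(e_r/f)\ge kH(f,e_r)^2\ge c_0m .$$
By (7) and (8), for all $y>0$,
$$\sqrt k\,|P_k(y,\infty)-e^{-ry}|\le(1+\Omega)\sqrt y\,(1+\tau_0y).$$
Integration by parts bounds the centred part of $\Lambda(f)-\Lambda(e_r)$ by
$$(1+\Omega)\sqrt{k/\tau}\int_0^\infty\sqrt x\,(1+2x)\frac{|v|e^{-x}}{1+ve^{-x}}\,dx\le C(1+\Omega)\sqrt m .$$
Maximizing over $m$, and using $\mathcal E(e_r)\le o(1)$, proves the first claim.

In $\Omega$, the deterministic part of $D$ contributes $o(1)$, and the range $y\le1/k$ contributes $O_P(1)$. On the block $ky\in[2^j,2^{j+1}]$, Doob's inequality bounds the eighth moment of the centred supremum by $C(1+\tau_02^j/k)^{-8}$. These bounds sum to $O(\ell^2)$. Hence $\Omega^8=O_P(\ell^2)$. ∎

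### 5.4 Heavy densities

A heavy density with $w>0$ is proportional to $e_r(1+h)$, where $h(y)=ve^{\kappa y}$, $v>0$ and $\kappa=r-\theta$. At a maximizer, $\theta\ge1/T$, since otherwise increasing $\theta$ raises every $e_\theta(Y_i)$. Define
$$J=k\int_0^T\frac{h^2}{1+h}e^{-y}dy,\qquad \Lambda_h=\sum_i\log(1+h(Y_i))-k\log(1+Ph).$$
We have $h^2/(1+h)\asymp(\sqrt{1+h}-1)^2$, and $e_r\asymp e_1$ on $[0,T]$. So (7) gives $J\le CkH^2$. It therefore suffices to consider
$$\mathcal H=\{h:\ 1/2-2\epsilon_0\le\kappa\le1-1/(3L),\ \ J\le L^9\}.$$

For $h\in\mathcal H$, the bound on $J$ forces $h(L-10\ell)\le1$. Hence $J\ge\frac12kv^2\int_0^{L/2}e^{(2\kappa-1)y}dy$, which gives
$$Ph\le\frac v{(1-\kappa)^2}\le L^{-1/3}\sqrt{J/k}. \tag{13}$$
Exactly,
$$\Lambda(f)=\Lambda(e_r)+\Lambda_h+k\log\frac{1+v/(1-\kappa)}{1+vr/(r-\kappa)} .$$
With $x_1=\sqrt k(r-1)$, this yields, up to a negligible term,
$$\mathcal E(f)=\Lambda_h-\tfrac12(x_1-G_1)^2+O\bigl(L^{-1/3}|x_1|\sqrt J\bigr)\le\Lambda_h+CL^{-1/3}(1+G_1^2+J). \tag{14}$$

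Put $K=\ell^{11/10}$ and $T_1=L+4\log\ell$. Call $h$ *intermediate* if $\kappa-1/2\in[\epsilon_0,\epsilon_1]$. Let $\Lambda'_h$ be $\Lambda_h$ computed from the variables $Y_i\wedge T_1$. Then $\Lambda_h'\le\Lambda_h$, with equality when $\max Y_i\le T_1$.

**Lemma 4.** *Let $\delta=0$. After a modification of $Z$ that is w.h.p. negligible on the central range, there is an independent copy $Z'$ of $Z$ with the following property. W.h.p., uniformly in $\epsilon=\kappa-1/2\in[\epsilon_0,\epsilon_1]$,*
$$\sup_{v:\,J\le K}\Lambda'_h=\tfrac12Z'(\log\epsilon)_+^2+o(1).$$
*Also, $h(T_1)=o(1)$ for these $h$.*

*Proof.* Call a quantity *small* if it is $O(\ell^{-m})$ for every $m$. Thus $\epsilon$ is small. Put
$$T_0=L-12\ell,\qquad \chi(y)=\sqrt{2\epsilon}\,e^{y/2+\epsilon(y-T_0)},\qquad \bar\chi=\chi(\cdot\wedge T_1),$$
and write $h=x\chi/\sqrt k$.

For $x\le\ell$, the quantities $h(T_1)$, $J/x^2-1$, $P\bar\chi^2-1$, $P\chi$ and $\sqrt kP(\chi-\bar\chi)$ are all small. Since $J$ increases with $x$, the constraint $J\le K$ means $x\le(1+o(1))\sqrt K$.

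Apply Bernstein's inequality at the points of $[T_0,T_1]$ where $ke^{-y}$ is an integer, and use monotonicity between them. W.h.p. this gives $|D(y)|\le\ell^5e^{-y/2}$ on $[T_0,T_1]$. Together with (8) on $[0,T_0]$, it shows that $(P_k-P)\bar\chi^2$ is small. Up to small errors, it also gives
$$\mathbb G\bar\chi=\mathbb G\chi(\cdot\wedge T_0)=\int_0^{T_0}\sqrt{2\epsilon}\,e^{-\epsilon(T_0-y)}dW(y). \tag{15}$$
Taylor expansion now gives $\Lambda'_h=x\,\mathbb G\bar\chi-x^2/2$, with a small error.

Define $Z'(\log\epsilon)$ by the last integral over $(-\infty,T_0]$, with $W$ replaced by fresh noise on $(-\infty,L/2)$. In $Z$, replace $W$ by other fresh noise on $(L/2,\infty)$. The two processes are now independent, and both have covariance (9). The changes and their $s$-derivatives have variance $O(e^{-c_0\ell^2})$, so their suprema are negligible w.h.p. Finally, $\max Z'\le\sqrt K/2$ w.h.p., so the constraint on $x$ is inactive. ∎

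Let $M_*$ be the supremum of $\Lambda_h$ over those $h\in\mathcal H$ with $J\le K$ that are not intermediate. On the event $\{\max Y_i>T_1\}$, include the intermediate ones as well.

**Lemma 5.** *There is $c_1>0$ such that, for $x\ge2$ and up to negligible terms:*

*(a)* $\displaystyle\Pr\Bigl(\sup_{\mathcal H}(\Lambda_h+c_1J)\ge x\Bigr)\le C\ell(1+k\delta^2)^{3/2}\exp\bigl(-x/4+L^{-1/2}k\delta^2\bigr)$;

*(b) if $\delta=0$, then $\Pr(M_*\ge x)\le\ell^{9/10}e^{-x}$.*

*Proof.* Condition on $\max Y_i\le T$. Let $P^T$ and $P^T_\delta$ be the conditioned laws of one observation. Let $Q_h$ have density $q=(1+h)/(1+P^Th)$ with respect to $P^T$. Since $h$ increases, $\tilde\Lambda=\sum\log q(Y_i)\ge\Lambda_h$. By (13), $kH(Q_h,P^T)^2\asymp J$.

*Derivatives.* Parametrize $\mathcal H$ by $\zeta=\log J$ and $\kappa$. Put $\varpi=h/(1+h)$. Let $\nu$ be the law on $[0,T]$ with density proportional to $(2-\varpi)h^2e^{-y}/(1+h)$, and let $y_*$ be its mean. Implicit differentiation gives
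$$\partial_\zeta\log h\in[1/2,1],\qquad \partial_\kappa\log h=y-y_*,\qquad |\partial_\zeta y_*|\le C\operatorname{sd}(\nu).$$
Up to constant factors, $\nu$ has a piecewise log-linear density. Its slope is $2\kappa-1$ before the point where $h=1$, and $\kappa-1$ after it. That point is at least $L-10\ell$. Hence
$$\nu(y-y_*)^4\le C\omega^4,\qquad \omega(\kappa)=\min\bigl(L,|\kappa-\tfrac12|^{-1}\bigr)+\min\bigl(\ell^2,(1-\kappa)^{-1}\bigr).$$
The integral of $\omega$ is $O(\ell)$ over the whole range of $\kappa$. Over each of the two non-intermediate intervals, it lies between $1$ and $C(\log\ell)^2$.

Put $b_1=\varpi\,\partial_\zeta\log h$, $b_2=\varpi(y-y_*)$ and $b_3=\partial_\zeta b_2$. Then
$$\partial_\zeta\tilde\Lambda=k(P_k-Q_h)b_1,\qquad \partial_\kappa\tilde\Lambda=k(P_k-Q_h)b_2,$$
$$\partial_\zeta\partial_\kappa\tilde\Lambda=k(P_k-Q_h)b_3-k\operatorname{Cov}_{Q_h}(b_1,b_2).$$
The functions $b_1$, $b_2/\omega$ and $b_3/\omega$ are bounded by $C\varpi(1+|y-y_*|/\omega)$. Their second and fourth moments under $Q_h$ are therefore at most $CJ/k$.

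Let $U=\tilde\Lambda+c_1J$ in case (a), and $U=\tilde\Lambda$ in case (b). Put
$$\Xi=|\partial_\zeta U|+\omega^{-1}\bigl(|\partial_\zeta U\,\partial_\kappa U|+|\partial_\zeta\partial_\kappa U|\bigr).$$
For samples from the indicated laws, the usual fourth-moment bound for sums gives
$$\mathrm E_{Q_h}\Xi^2\le C(J+J^2)\ \text{ in case (b)},\qquad \mathrm E_{P_\delta^T}\Xi^2\le CJ(1+J+k\delta^2)^3\ \text{ in case (a)}. \tag{16}$$
For the second bound, we use $P^T_\delta\le CQ_h$. By Cauchy–Schwarz, the means of the normalized sums shift by at most $C\sqrt J(\sqrt J+\sqrt k|\delta|)$.

*A bound for the supremum.* Suppose $\int_I\omega\ge1$. Any smooth $G(\zeta,\kappa)$ that vanishes for $\zeta$ near $-\infty$ satisfies
$$\sup|G|\le\iint\bigl(\omega|\partial_\zeta G|+|\partial_\zeta\partial_\kappa G|\bigr)\,d\zeta\,d\kappa$$
on $\{\zeta\le\zeta_0,\ \kappa\in I\}$. Take for $G$ a smooth function of $U$ that rises from $0$ at $x-1$ to $1$ at $x$. For any event $\mathcal A$, we get
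$$\Pr(\sup U\ge x,\ \mathcal A)\le C\iint\omega\,\mathrm E\bigl[\Xi;\ x-1\le U\le x,\ \mathcal A\bigr]\,d\zeta\,d\kappa. \tag{17}$$

*(a)* By (13),
$$P^T_\delta\sqrt q\le1-c_0J/k+C|\delta|Ph,\qquad\text{so}\qquad \mathrm Ee^{\tilde\Lambda/2}\le\exp\bigl(-c_1J+L^{-1/2}k\delta^2\bigr)$$
for a suitable $c_1>0$. Markov's inequality gives
$$\Pr(U\ge x-1)\le C\exp\bigl(-x/2-c_1J/2+L^{-1/2}k\delta^2\bigr).$$
Apply Cauchy–Schwarz and (16) in (17). The integral in $\zeta$ converges, and (a) follows.

*(b)* Changing the sampling law to $Q_h$ bounds the expectation in (17) by
$$Ce^{-x}(J+J^2)^{1/2}\,\Pr\nolimits_{Q_h}(x-1\le\tilde\Lambda\le x,\ \mathcal A)^{1/2}.$$
Esseen's inequality [10] states that a sum of $k$ i.i.d. variables $U_i$ lies in a given unit interval with probability at most $C\{k\,\mathrm E\min((U_1-U_2)^2,1)\}^{-1/2}$. Take $U_i=\log(1+h(Y_i))$. Since $\varpi(Y_i)=1-e^{-U_i}$, this expectation is at least $2\operatorname{Var}_{Q_h}\varpi$. By (13), that is at least $c_0J/k$.

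The probability above is therefore at most $CJ^{-1/2}$. The non-intermediate intervals thus contribute at most $C(\log\ell)^2K^{3/4}e^{-x}$.

On the intermediate interval, take $\mathcal A=\{\max Y_i>T_1\}$. Since $h(T_1)=o(1)$, we have $\Pr_{Q_h}(\mathcal A)\le C\ell^{-4}$. This interval contributes at most $C\ell\cdot K\cdot\ell^{-2}e^{-x}$. Both contributions are $o(\ell^{9/10})e^{-x}$. ∎

### 5.5 Maxima of $Z$

For an interval $I\subset[-L,L]$, put $M(I)=\frac12\max_IZ^2$ and $M_+(I)=\frac12\max_IZ_+^2$. The second spectral moment of $Z$ is $1/4$. Rice's formula gives
$$\Pr(M_+(I)>x)\le(1+|I|/4\pi)e^{-x}.$$
For fixed $I$, Pickands' theorem [16, Theorem 12.2.9] gives $\Pr(M_+(I)>x)\sim|I|e^{-x}/4\pi$ as $x\to\infty$.

**Lemma 6.** *(a) Let $|I|,|I'|\le\ell^3$. Uniformly in $x\ge\ell/3$, we have $\Pr(M(I)\wedge M(I')>x)\le e^{-(1+c_0)x}$ if $I$ and $I'$ are at distance at least $1$. If $|I|\to\infty$, then*
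$$\Pr(M(I)>x)\sim2\Pr(M_+(I)>x)\sim|I|e^{-x}/2\pi .$$

*(b) W.h.p., $Z$ is within a negligible uniform distance on $[-L,L]$ of a stationary $2\ell^2$-dependent process.*

*(c) If $|I|\sim aL$ with $a>0$, then $Le^{-M(I)}/2\pi$ converges in law to an exponential variable with mean $1/a$. The limits are independent for disjoint intervals. Moreover, $M(I)\ge\ell/2$ w.h.p., and $Le^{-M(I)}1\{M(I)\ge\ell/2\}$ is uniformly integrable.*

*Proof.* The first bound in (a) is Borell's inequality for $Z(s)\pm Z(s')$. This field has variance at most $2+2\operatorname{sech}(1/2)<4$, and its expected supremum is $O(\sqrt{\log\ell})$. The same argument bounds the probability of reaching both a high maximum and a low minimum on $I$. The equivalences follow from Bonferroni's inequalities, applied to long fixed blocks separated by unit gaps.

For (b), note that $Z$ has the law of a moving average of white noise with kernel $\sqrt2\exp(s/2-e^s)$. Truncate this kernel smoothly to $[-\ell^2,\ell^2]$.

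For (c), use blocks of length $\ell^3$ separated by gaps of length $2\ell^2$. By Rice's bound, the gaps do not affect the limit. Parts (a) and (b) give the limit laws. They also give $\Pr(M(I)\le x)\le\exp(-c_0Le^{-x})$ for $x\ge\ell/2$, up to a negligible term. The remaining claims follow. ∎

Put $I_+=[3\ell^2,\log\tau_0]$. Then $|I_+|\sim L$, and $\sqrt{2M(I_+)}=\sqrt{2\ell}+o_P(1)$.

### 5.6 Proof of Theorem 1 and of the Corollary

We argue along subsequences.

**Location of the maximum.** Suppose first that $\sqrt k|\delta|>L^3$, so that $z=+\infty$. Lemma 1 gives $H(\hat f,p_\delta)=o_P(\delta)$. By (6) and (7), $\hat r\to1$ and, for every $\rho>0$,
$$\frac{A_{\hat f}+B_{\hat f}\rho}{\delta(\hat\theta+\rho)}\to(\lambda-1)\frac{1+\rho}{\lambda+\rho}.$$
A nonconstant Möbius map is determined continuously by three of its values. Hence $\hat\theta\to\lambda$ and $\hat w/\delta\to1$ in probability.

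Now let $\sqrt k|\delta|\le L^3$. By Lemma 2,
$$\max\mathcal E\ge(1-o_P(1))\max(\ell,\Delta_n^2/2).$$
By Lemma 3, Lemma 5(a) and (14), light and heavy densities have $\mathcal E\le o_P(\ell+\Delta_n^2)$. So $\hat f$ is central and $\hat w\neq0$, with probability tending to one.

On $I_+$, the drift in (11) is negligible, and $\max|\mathbb G\psi_\theta|=\sqrt{2\ell}+o_P(1)$. On the rest of the central range, $\max|Z|=O_P(\sqrt{\log\ell})$. If $\Delta_n\le\sqrt\ell$, the maximizer therefore lies in $I_+$.

If $\Delta_n>\sqrt\ell$, every near-maximizer of $|\mathbb G\psi_\theta|$ outside $I_+$ has $s=s_\lambda+o_P(1)$. The maximum there is $\Delta_n+\varsigma Z(s_\lambda)+o_P(1)$. In both cases, up to events of vanishing probability,
$$E_n=\bigl\{\Delta_n+\varsigma Z(s_\lambda)>\sqrt{2\ell}\bigr\}. \tag{18}$$
On this event $\hat\theta\to\lambda$, and off it $s_{\hat\theta}\in I_+$.

By Lemma 6(b) and (c), the location of the maximum in $I_+$, divided by $L$, is asymptotically uniform and independent of $Z(s_\lambda)$. On $E_n^c$, (10) and (12) give
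$$\sqrt k\hat w\to0,\qquad \hat w\hat\theta\to0,\qquad \sqrt k(\hat r-1)=G_1+o_P(1).$$
The exponential fit has the same expansion, so $S_n-\widetilde S_n=o_P(1)$ there. This proves (a).

**Expansion on $E_n$.** Here $\hat r\to1$, $\hat\theta\to\lambda$ and $0\ne\hat w\to0$. The maximizer is interior, so the likelihood equations hold. They say that
$$\int\frac g{\hat f}\,(\hat f-p_\delta)=(P_k-P_\delta)\frac g{\hat f}\qquad\text{for } g\in\operatorname{span}\{e_{\hat r},ye_{\hat r},e_{\hat\theta},ye_{\hat\theta}\}. \tag{19}$$
The four ratios $g/\hat f$ are smooth in the parameters, with polynomial envelopes in $y$. Their limits span $1$, $y$, $e^{-(\lambda-1)y}$ and $ye^{-(\lambda-1)y}$.

An orthonormal basis of this span is $1,\chi_1,\chi_2,\chi_3$, where $\chi_1=\phi_1$ and $\chi_2=\psi_\lambda$. These are Müntz–Legendre functions [4]. Their transforms $P(e^{-\rho y}\chi_j)$, for $j=1,2,3$, are
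$$\frac{\rho}{(1+\rho)^2},\qquad \frac{\sqrt{2\lambda-1}\,\rho^2}{(1+\rho)^2(\lambda+\rho)},\qquad \frac{\sqrt{2\lambda-1}\,\rho^2(\rho-\lambda+1)}{(1+\rho)^2(\lambda+\rho)^2}. \tag{20}$$
The zeros give orthogonality, and Plancherel's identity on $\operatorname{Re}\rho=-1/2$ gives the norms.

Write
$$\hat f-p_\delta=(1-\hat w)(e_{\hat r}-e_1)+\hat w(e_{\hat\theta}-e_\lambda)+(\hat w-\delta)(e_\lambda-e_1).$$
Let $\mathfrak m=|\hat r-1|+|\hat w(\hat\theta-\lambda)|+|\hat w-\delta|$, and fix $0<\xi<1-\gamma$. Linearization expresses $\hat f-p_\delta$ as $e_1\sum_{j=1}^3a_j\chi_j$ with $\sum|a_j|\asymp\mathfrak m$, plus a remainder $o_P(\mathfrak m)e^{-(1-\xi)y}$.

Put $\mathbb G_\delta=\sqrt k(P_k-P_\delta)$. Equation (19) and asymptotic equicontinuity give $a_j=k^{-1/2}\mathbb G_\delta\chi_j+o_P(k^{-1/2}+\mathfrak m)$. Hence $\mathfrak m=O_P(k^{-1/2})$, and
$$\sqrt k\int e^{\gamma y}(\hat f-p_\delta)\,dy=\sum_{j=1}^3m_j\,\mathbb G_\delta\chi_j+o_P(1). \tag{21}$$
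Here $m_j$ is the value of (20) at $\rho=-\gamma$:
$$m_1=-\frac{\alpha}{(\alpha-1)^2},\qquad m_2=\frac{\sqrt{\alpha(2\beta-\alpha)}}{(\beta-1)(\alpha-1)^2}=\sigma_1,\qquad m_3=-R\sigma_1 .$$
For the exponential fit, (9) and (3) show that the left side of (21) is instead
$$m_1\mathbb G_\delta\chi_1-\varsigma\sigma_1\Delta_n+o_P(1). \tag{22}$$

**The lower order statistics.** Let $\mu(x)=\mathrm E(X\mid X>x)$. We have
$$S_n=S_n^\circ+\frac u{u_n}\sqrt k\int e^{\gamma y}(\hat f-p^u)\,dy,$$
$$S_n^\circ=\frac n{\sqrt k\,u_n}\left[\int_t^{1-k/n}Q_n+\frac kn\mu(u)-\int_t^1Q\right].$$
Let $u_*=Q(1-k/n)\sim u_n$ and $N_*=\#\{i:X_i>u_*\}$. Then $\mu'\to\alpha/(\alpha-1)$, and the usual expansion of an intermediate quantile is
$$u-u_*=\gamma u_*(N_*-k)/k+o_P(u_*/\sqrt k).$$
The bracket equals
$$\int_t^1(Q_n\wedge u_*-Q\wedge u_*)+\frac kn\bigl(\mu(u)-\mu(u_*)\bigr)+O_P(u_*/n).$$
Its first term is the centred sample mean of $X_i^+\wedge u_*$, up to $O_P(n^{-1/2})$. This error is $o_P(\sqrt k\,u_*/n)$, because $\alpha<2$. Therefore
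$$S_n^\circ=k^{-1/2}\sum_{i=1}^n(\Upsilon_i-\mathrm E\Upsilon_i)+o_P(1),\qquad \Upsilon_i=\frac{X_i^+\wedge u_*}{u_*}+\frac{1\{X_i>u_*\}}{\alpha-1}.$$
The $\Upsilon_i$ are bounded. By Karamata's theorem,
$$\frac nk\operatorname{Var}\Upsilon_1\to\frac\alpha{2-\alpha}+\frac{\alpha^2}{(\alpha-1)^2}=\sigma_0^2-m_1^2 .$$

By (5), $S_n^\circ$ is asymptotically independent of the $Y_i$, and $p^u$ may be replaced by $p_\delta$. It follows that
$$\bigl(S_n^\circ+m_1\mathbb G_\delta\chi_1,\ \mathbb G_\delta\chi_2,\ -\mathbb G_\delta\chi_3\bigr)\to_d(\sigma_0N_0,N_1,N_2).$$
In (18), $Z(s_\lambda)=\mathbb G_\delta\chi_2+o_P(1)$. Combining (18), (21) and (22) proves (b).

The first part of the Corollary follows, since $\sigma_0^2+\sigma_1^2(1+R^2)=\sigma_0^2R^4$. For the restricted maximum, $p_\delta$ is admissible, so Lemma 1 still applies. The rates lie in $[\gamma,\gamma b_0]$ with $\gamma>1/2$. Thus $s$ ranges over a fixed compact set, on which $Z=O_P(1)$. The location argument then gives $\hat\theta\to\lambda$ whenever $\Delta_n\to\infty$, and (21) applies. ∎

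### 5.7 Proof of Theorem 2

Take $\delta=0$. By Lemmas 2 and 6, w.h.p.
$$\mathcal E(\hat f)\ge M(I_+)-o(1)\ge\ell/2-1 .$$
So $\hat w\ne0$, and the estimate is infinite exactly when $\hat\theta\le\gamma$.

Apply Lemma 5(a) with $x=c_1K/2$. By (14), and since $|G_1|\le\ell$ w.h.p., a heavy maximizer has $J\le K$ w.h.p. For $J\le K$, (14) shows that the supremum of $\mathcal E$ over $r$ is $\Lambda_h+o(1)$.

Fix $\xi\in(0,1/2)$, and consider three disjoint events:

- $\mathcal A_1$: $\hat\theta-1/2\in[\epsilon_0,\xi]$;
- $\mathcal A_2$: $\hat f$ is heavy and its $h$ is intermediate;
- $\mathcal A_3$: $\hat f$ is heavy and its $h$ is not intermediate.

We shall prove that
$$\Pr(\mathcal A_1)\sim\Pr(\mathcal A_2)\sim\frac{\ell}{2L},\qquad \Pr(\mathcal A_3)=o(\ell/L). \tag{23}$$
Put $M_1=M_+([\log\epsilon_0,\log\xi])$, and let $M_2$ be the maximum of $\frac12(Z'_+)^2$ over $[\log\epsilon_0,\log\epsilon_1]$. Both intervals have length $\sim\ell$. Also put $M_3=M([L/2,2L/3])\le M(I_+)$.

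**Independence.** *Up to $o(1)$ errors, valid w.h.p., the pair $(M_3,\Omega)$ is independent of $(M_1,M_2,M_*)$.*

To see this, let $y_2=k^{-1/3}$. Replacing every $Y_i\le y_2$ by zero changes $M_1$, $M_2$ and $M_*$ by $o(1)$. This follows from (11), (15) and the bound $v\le\sqrt{K/k}$. So these variables are determined by the points above $y_2$.

The variable $\Omega$ depends only on the points in $[0,y_1]$. So does $M_3$, up to $o(1)$. Indeed, for $s\ge L/2$, $\psi_\theta$ is a multiple of $e^{-(\theta-1)y}$ plus an affine function with coefficients $O(\theta^{-1/2})$.

Now condition on the points above $y_2$. W.h.p., the number remaining is $kP[0,y_2]+O(Lk^{1/3})$. The number in $[0,y_1]$ is then binomial, with success probability $O(k^{-1/15})$. Its law is within $O(Lk^{-1/30})$ in total variation of the Poisson law with mean $kP[0,y_1]$. Given their number, these points are i.i.d. with a fixed law. This proves the claim.

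**Upper bounds.** By Lemmas 2 and 4, w.h.p.
$$\mathcal A_j\subset\{M_j\ge M(I_+)-o(1)\}\cup\{M_*\ge M_3-1\}\quad(j=1,2),$$
and $\mathcal A_3\subset\{M_*\ge M_3-1\}$. The claim above, Lemma 5(b) and Lemma 6(c) give
$$\Pr(M_*\ge M_3-1)=O(\ell^{9/10}/L).$$
By Lemmas 4 and 6(b), each of $M_1,M_2$ is independent of $M(I_+)$, up to negligible errors. Lemma 6(a) and (c) then give
$$\Pr\bigl(M_j\ge M(I_+)+o(1)\bigr)\sim\frac\ell{4\pi}\,\mathrm E\bigl[e^{-M(I_+)};\,M(I_+)\ge\ell/2\bigr]\sim\frac\ell{4\pi}\cdot\frac{2\pi}L=\frac\ell{2L}, \tag{24}$$
for any deterministic $o(1)$ of either sign.

**Lower bounds.** Fix $m>0$. Let $\mathcal B_j$ be the event that $M(I_+)\ge\ell-m$ and that $M_j$ exceeds $M(I_+)$ by more than the accumulated $o(1)$ errors. By (24) and uniform integrability,
$$\lim_{m\to\infty}\ \liminf_{n\to\infty}\ \frac{2L}{\ell}\Pr(\mathcal B_j)=1 .$$
Put $x=\ell-m-2$. On $\mathcal B_j\setminus\mathcal A_j$, w.h.p. both $M_j$ and at least one of
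$$M_{3-j},\qquad M([\log\xi,3\ell^2]),\qquad M_*,\qquad C(1+\Omega^2)$$
exceed $x$. Each of these four possibilities has probability $o(\ell/L)$:

- For $M_{3-j}$, use the independence of $Z$ and $Z'$.
- For the second variable, use the same independence when $j=2$. When $j=1$, remove a unit interval at $\log\xi$, at cost $O(1/L)$, and apply Lemma 6(a).
- For $M_*$, use Lemma 5(b).
- For the last variable, use the independence claim and $\Omega^2=o_P(\ell)$.

Letting $m\to\infty$ proves (23).

It remains to compare $\gamma$ with $1/2$. The following statements hold w.h.p.

- If $\alpha<2$, take $\xi=\gamma-1/2$. The estimate is infinite exactly on $\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$.
- If $\alpha=2$, the event of an infinite estimate lies between $\mathcal A_2$ and $\mathcal A_2\cup\mathcal A_3$.
- If $\alpha>2$, that event is contained in $\mathcal A_3$.

This gives the three limits. Finally, (23) holds for arbitrarily small $\xi$. Hence, for $\alpha\le2$, $\hat\alpha/\alpha=\hat\theta\to1/2$ conditionally on an infinite estimate. ∎
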